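# AN INVARIANCE PRINCIPLE FOR RANK STATISTICS WITH BOUNDED MEASURABLE SCORES IN THE NON-I.I.D. CASE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study multivariate linear rank statistics of independent, not necessarily identically distributed observations, without smoothness conditions on the scores or on the densities. The scores generating functions are bounded and lie in an $L^1$-compact set. The conditional densities of each coordinate given the others satisfy an $L^2$-compactness condition and a non-degeneracy condition. For a bivariate i.i.d. sample this admits every bounded measurable function and every a.e. positive, square integrable copula density.

Under these conditions the Chernoff–Savage remainder is shown to be negligible. If the relevant covariances converge, then at the scale $N^{1/2}$ and at all larger scales the statistic has the same limit laws as an explicit functional of a Gaussian process. This yields necessary and sufficient conditions for asymptotic normality and for the Chernoff–Savage representation, and it identifies the non-normal limits.

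KEY WORDS & PHRASES: *Rank statistic, discontinuous scores, empirical process, invariance principle, contiguity.*

## 1. INTRODUCTION

Fix a positive integer $k$. For each $N$ we consider independent random vectors $X_n=(X_{1n},\dots,X_{kn})$, $n=1,\dots,N$, whose distribution functions (df's) may depend on both $n$ and $N$. The index $N$ is mostly suppressed. Let $R_n$ be the vector of coordinatewise ranks of $X_n$, ties being broken at random.

The randomized probability integral transformations belonging to the averaged marginal df's preserve these ranks. We therefore suppose that the $X_n$ lie in $[0,1]^k$ and that each averaged marginal df is uniform. Put
$$S_j(t)=\#\{n:X_{jn}\le t\},\qquad \alpha_j(t)=N^{-1/2}(S_j(t)-Nt).$$
For a $k$-tuple $h$ of functions on $[0,1]$ we write $h(x)=(h_1(x_1),\dots,h_k(x_k))$, so that $R_n=S(X_n)$.

Given Borel functions $J_n$ on $\mathbb R^k$ which vanish off the unit cube, define the scores and the rank statistic by
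$$a_n(r)=\int_{[0,1]^k}J_n\Big(\frac{r-\xi}{N}\Big)d\xi\quad(r\in\mathbb Z^k),\qquad T_N=\sum_{n=1}^N a_n(R_n).$$
Every array of scores arises in this way from step functions $J_n$.

CHERNOFF and SAVAGE [5] proved asymptotic normality under fixed alternatives for smooth scores. For $k=1$, HÁJEK [8] reduced smoothness to absolute continuity and showed that a jump can destroy normality. DUPAČ and HÁJEK [7] admitted differences of monotone functions, under conditions on the df's.

In several dimensions finitely many jumps were admitted by RUYMGAART [12] and, in the non-i.i.d. case, by RUYMGAART and VAN ZUIJLEN [13]. The bounds on empirical df's of VAN ZUYLEN [15], which are our starting point, were designed for that purpose. Later results [2], [11], [14] require differentiability or bounded variation of the scores, and non-Gaussian limits of the empirical copula appear in [4].

We ask what the limit laws of $T_N$ are when neither the scores nor the densities have any regularity. Suppose that $X_n$ has a density $f_n$, and put
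$$f_n^{(j)}=\int_0^1 f_n\,dx_j,\qquad \kappa_{jn}=f_n\big/\big(f_n^{(j)}\big)^{1/2}\qquad(0/0=0).$$
Thus $\int\kappa_{jn}^2$ is the expected squared $L^2$-norm of the conditional density of $X_{jn}$ given the other coordinates. The following conditions refer to all $j$, $n$ and $N$.

**(A)** The $\kappa_{jn}$ form a relatively compact subset of $L^2([0,1]^k)$.

**(B)** There is a $\delta\in(0,1)$ such that, whenever $\varphi\in L^2[0,1]$ and $\int\varphi=0$,
$$N^{-1}\sum_n E\,\mathrm{Var}\big(\varphi(X_{jn})\mid X_{ln},\,l\ne j\big)\ge\delta\int\varphi^2 .$$

**(C)** $|J_n|\le1$, and the $J_n$ form a relatively compact subset of $L^1([0,1]^k)$.

Condition (C) holds for $J_n=c_nJ$, with $|c_n|\le1$ and any measurable $|J|\le1$. By lemma 7, conditions (A) and (B) hold in the following cases:

- i.i.d. samples from a fixed a.e. positive density with all $\kappa_j\in L^2$ (for $k=2$ this means $f\in L^2$);
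- $L^2$-compact families of densities bounded away from zero;
- the univariate two-sample problem for any two fixed df's that are not mutually singular, the sample fractions being bounded away from zero.

The first theorem concerns the remainder in the Chernoff–Savage decomposition. For scores with finitely many jumps this term is controlled by local bounds over intervals, such as theorem 1 of [15]. More generally one uses Donsker classes [14]. For measurable scores neither device is available, but the conclusion remains true.

**THEOREM 1.** *Under* (A), (B) *and* (C),
$$T_N=\sum_nJ_n(X_n)+\sum_n\int\{a_n(S(x))-J_n(x)\}f_n(x)\,dx+o_P(N^{1/2}).\tag{1.1}$$

The second sum in (1.1) need not be asymptotically linear, and it may be much larger than $N^{1/2}$. Our main result is that the marginal empirical processes in it may nevertheless be replaced by Gaussian processes. Let
$$\mu_N=\sum_nEJ_n(X_n),\qquad Z_N=N^{-1/2}\Big(\sum_nJ_n(X_n)-\mu_N\Big),$$
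$$\Delta_N(h)=N^{-1/2}\sum_n\int\big\{J_n\big(x+N^{-1/2}h(x)\big)-J_n(x)\big\}f_n(x)\,dx .$$
We need one more condition.

**(D)** The covariances of the variables $Z_N$ and $\alpha_j(t)$ converge.

This is automatic for fixed $f$ and $J$, and it can always be achieved along subsequences. Under (D) the finite-dimensional distributions of $(Z_N,\alpha)$ converge to those of a centered Gaussian pair $(Z,B)$. Since $E(B_j(t)-B_j(s))^2\le|t-s|$, we take $B=(B_1,\dots,B_k)$ continuous.

**THEOREM 2.** *Under* (A)–(D), *for every* $K<\infty$,
$$\sup_{|\lambda|\le K}\Big|E\exp\big\{i\lambda N^{-1/2}(T_N-\mu_N)\big\}-E\exp\big\{i\lambda\big(Z+\Delta_N(B)\big)\big\}\Big|\to0 .$$

Let $B^0$ consist of $k$ independent Brownian bridges.

**COROLLARY.** *Assume* (A)–(D).

(a) *Let $s_N\ge1$ and $c_N$ be constants. Then $\{N^{-1/2}(T_N-\mu_N)-c_N\}/s_N$ converges in law if and only if $\{Z+\Delta_N(B)-c_N\}/s_N$ does, and the limits coincide. In particular, one is asymptotically normal exactly when the other is.*

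(b) *Let $w_1,\dots,w_k\in L^2[0,1]$ and let $c_N$ be constants. The Chernoff–Savage representation*
$$N^{-1/2}(T_N-\mu_N)=c_N+Z_N+\sum_j\int w_j\,d\alpha_j+o_P(1)\tag{1.2}$$
*holds if and only if $\Delta_N(B^0)-c_N\to\sum_j\int w_j\,dB^0_j$ in probability.*

For fixed $f$ and $J$, and $c_N=0$, the condition in (b) says that
$$\varepsilon\mapsto\int J\big(x+\varepsilon B^0(x)\big)f(x)\,dx$$
has a derivative in probability at $0$, along $\varepsilon=N^{-1/2}$, which is linear in $B^0$. This is a condition on the pair $(J,f)$. In section 3 we give a pair, neither member of which is Hölder continuous, for which (1.2) holds. We also compute non-normal limits at every scale $N^\beta$ with $\frac12<\beta<1$.

Our conditions exclude unbounded scores, singular df's and copulas with tail dependence. Several of the papers cited allow these when the scores are regular.

The proofs use the following earlier ideas. The bound for permanents in lemma 1 follows an argument of HAN and NILES-WEED [9]. The likelihood of the unpaired marginal samples was studied, for $k=2$ and i.i.d. data, by BAI and HSING [1]. Lemma 2 uses noise stability in the sense of [3], and lemma 4 uses forward and backward martingales as in [10]. That Brownian motion regularizes merely measurable integrands is familiar from DAVIE [6].

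Section 2 contains the lemmas, of which the energy estimate in lemma 6 is the decisive one. The theorems are proved in section 3 by treating one coordinate at a time. This leads to univariate non-i.i.d. samples even if the $X_n$ are i.i.d.

## 2. SOME LEMMAS

Unmarked norms are $L^2$, $\ell^2$ or operator norms. The letter $C$ denotes constants not depending on $N$.

**LEMMA 1.** *Let $g_1,\dots,g_N\in L^2[0,1]$ be complex functions whose integrals $c_n$ satisfy $|c_n|\le1$. Put $h_n=g_n-c_n$ and*
$$L(y)=\frac1{N!}\sum_\sigma\prod_ng_n(y_{\sigma(n)}),\qquad b=\frac1N\sum_n\bar c_nh_n,\qquad D\varphi=\frac1N\sum_n\langle\varphi,h_n\rangle h_n,$$
*where $\sigma$ runs through all permutations. If $\|D\|\le1-\gamma$ with $\gamma>0$, then*
$$\|L\|^2\le\exp\{(N\|b\|^2+\operatorname{tr}D)/\gamma\}.$$

PROOF. Let $G$ be the Gram matrix of the $g_n$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G/N$. Take a circular complex Gaussian vector $\eta$ with covariance $G$. Wick's formula and the inequality of the means give
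$$N!\,\|L\|^2=\operatorname{per}G=E\prod_n|\eta_n|^2\le E\Big(N^{-1}\sum_n|\eta_n|^2\Big)^N .$$
The last average is distributed as $\sum\lambda_le_l$, with independent standard exponential $e_l$. Hence
$$\|L\|^2\le\sum_{m_1+\dots+m_N=N}\ \prod_l\lambda_l^{m_l}.$$

The nonzero $\lambda_l$ are the eigenvalues of the form $\psi\mapsto N^{-1}\sum|\langle g_n,\psi\rangle|^2$. At a unit vector $\psi$ with mean-zero part $\varphi$, this form is at most $1+2\|b\|\|\varphi\|-\gamma\|\varphi\|^2$. Thus $\lambda_1\le1+\|b\|^2/\gamma$. By interlacing, $\lambda_2\le1-\gamma$ and $\sum_{l\ge2}\lambda_l\le\operatorname{tr}D$. The sum above is at most $\max(1,\lambda_1)^N\prod_{l\ge2}(1-\lambda_l)^{-1}$, and the lemma follows. □

Let $O_j$ list $X_{j1},\dots,X_{jN}$ in a uniformly random order, chosen independently for each $j$. Put $O=(O_1,\dots,O_k)$, and note that $S$ and $\alpha$ are functions of $O$.

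Write $X_{\le j}$ for the first $j$ coordinates of all observations. Under the law $P_j$, let $X_{\le j}$ have its true distribution, and let $O_{j+1},\dots,O_k$ be uniform samples, independent of $X_{\le j}$ and of each other. We write $Q=P_0$. Finally, let $\mathcal H$ be the linear span of the functionals
$$h\mapsto\exp\Big\{i\sum_j\int_0^1\theta_j(t)h_j(t)\,dt\Big\},\qquad\theta_j\text{ real, bounded and measurable}.\tag{2.1}$$

**LEMMA 2.** *Assume* (A) *and* (B).

(i) *For $0\le j\le k$ the true law of $(X_{\le j},O_{j+1},\dots,O_k)$ is contiguous to $P_j$. The law of $O$ under $P_j$ is contiguous to $Q$.*

(ii) *Let the real functions $\psi_n$ be uniformly bounded and relatively compact in $L^1$, and put*
$$Z_N'=N^{-1/2}\sum_n\{\psi_n(X_n)-E\psi_n(X_n)\}.$$
*Let $\ell_N$ be the $Q$-density of the complex measure $E[e^{iZ_N'};O\in\cdot\,]$. Given $\varepsilon>0$, every subsequence has a further subsequence along which $E_Q|\ell_N-H(\alpha)|\le\varepsilon$ for a fixed $H\in\mathcal H$.*

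PROOF. Fix $j$ and condition on all coordinates but the $j$th. The $X_{jn}$ are then independent, with densities $g_n$. These densities are independent random functions satisfying
$$N^{-1}\sum Eg_n=1,\qquad E\|g_n\|^2=\|\kappa_{jn}\|^2\le C.$$
Let $\zeta_n$ be $\psi_n$, regarded as a function of $x_j$, minus its conditional mean. Put $\tilde g_n=g_n\exp(iN^{-1/2}\zeta_n)$, so that $\int\tilde g_n=1+O(N^{-1})$. Let $L$ be formed from the $\tilde g_n$ as in lemma 1. Up to a factor of modulus one, $L$ is the density of the conditional version of $E[e^{iZ_N'};O_j\in\cdot\,]$.

Divide $[0,1]$ into $m$ equal cells. Let $\Pi_0,\Pi_1,\Pi_2$ be the orthogonal projections onto the constants, the mean-zero step functions, and the complement of both. The families $\kappa_{jn}$ and $\psi_n\kappa_{jn}$ are relatively compact in $L^2$. Hence
$$\varepsilon_m=\sup_{j,n,N}E\big(\|\Pi_2g_n\|^2+\|\Pi_2(\zeta_ng_n)\|^2\big)\to0\qquad(m\to\infty).$$

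Define $s>1$ by $s^2(1-\delta)=1-\delta/2$. Given $\eta\in(0,1)$ and $t\ge s$, choose $m$ with $t^2\varepsilon_m\le\eta(\delta/16)^2$. We apply lemma 1 to the functions $\Lambda\tilde g_n$, where $\Lambda=\Pi_0+s\Pi_1+t\Pi_2$. For these functions
$$N^{1/2}b=(s\Pi_1+t\Pi_2)\Big\{N^{-1/2}\sum(g_n-Eg_n)+iN^{-1}\sum\zeta_ng_n+O\Big(N^{-3/2}\sum g_n\Big)\Big\}.$$
It follows that $\limsup E(N\|b\|^2+\operatorname{tr}D)\le C_0$, where $C_0$ does not depend on $\eta$, $t$ or $m$.

The $\Pi_1g_n$ are bounded vectors of fixed dimension. By (B), the expectation of $N^{-1}\sum\Pi_1g_n\otimes\Pi_1g_n$ has norm at most $1-\delta$. The law of large numbers therefore gives
$$\|D\|^{1/2}\le(1-\delta/2)^{1/2}+t\Big(N^{-1}\sum\|\Pi_2g_n\|^2\Big)^{1/2}+o_P(1).$$
By Markov's inequality, for large $N$ we have $\|D\|\le1-\delta/8$ and $N\|b\|^2+\operatorname{tr}D\le C_0/\eta$ with probability at least $1-3\eta$. On that event
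$$\|L\|\le\|\Lambda^{\otimes N}L\|\le M_\eta:=\exp\{4C_0/(\delta\eta)\}.\tag{2.2}$$

For (i), take $\psi_n=0$. By (2.2) and the Cauchy–Schwarz inequality, the joint law of $O_j$ and the other coordinates is contiguous to the law in which $O_j$ is an independent uniform sample. Contiguity is transitive, and it is preserved by measurable maps and by adjoining a common independent factor. Replacing $O_k,O_{k-1},\dots$ in turn proves (i).

For (ii), let $0<\rho<1$ and $U=(\Pi_0+\rho\Pi_1)^{\otimes N}$. This is a Markov operator and a contraction of $L^1$. On a tensor product with $a$ factors in the range of $\Pi_1$, $a'$ factors in the range of $\Pi_2$, and the others constant, $\Lambda^{\otimes N}$ acts as $s^at^{a'}$ and $U$ acts as $\rho^a1_{\{a'=0\}}$. Hence
$$\|L-UL\|\le\max\Big(\frac1t,\frac{1-\rho}{\log s}\Big)\,\|\Lambda^{\otimes N}L\| .$$
Since $M_\eta$ does not depend on $t$, we can choose $t$ and $\rho$ so that this is at most $\eta$ whenever (2.2) holds. Moreover $\|L\|_1\le1$ always.

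Let $U_j$ denote $U$ acting on the variables $O_j$. Removing the conditioning gives $\|\ell_N-U_j\ell_N\|_1\le7\eta$, and so
$$\|\ell_N-U_1\cdots U_k\ell_N\|_1\le7k\eta .$$
By (i) there is an $M$ such that truncating $\ell_N$ at modulus $M$ changes it by at most $\eta$ in $L^1$, for large $N$. Apply $U_1\cdots U_k$ to the truncated function and discard the components with more than $d$ nonconstant factors. This costs at most $M\rho^d\le\eta$, for suitable $d$.

What remains is symmetric in each block $O_j$, and is a sum of functions of the cells of at most $d$ variables. It is therefore a polynomial of degree at most $d$ in the variables $\alpha_j(l/m)$, $0<l<m$. Its $L^2(Q)$-norm is at most $M$. Under $Q$ the moments of these variables converge to those of a nondegenerate normal vector. Thus the coefficients are bounded, and along a subsequence they converge to those of a polynomial $p$.

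The functionals (2.1) form a multiplicative group which generates the $\sigma$-field of $B^0$. So there is an $H\in\mathcal H$ with $E|p(B^0)-H(B^0)|<\eta$. By Donsker's theorem and uniform integrability, $E_Q|p(\alpha)-H(\alpha)|<\eta$ for large $N$. Since $\eta$ is arbitrary, (ii) follows. □

**LEMMA 3.** *Let the $I_n$ be independent Bernoulli $(p_n)$ variables with sum $S$. For arbitrary real functions $c_n$,*
$$E\Big|\sum_nc_n(S)(I_n-p_n)\Big|\le2\Big(\sum_nEc_n(S)^2\Big)^{1/2}.$$

PROOF. We may assume $0<p_n<1$. The probability function of a sum of independent Bernoulli variables is log-concave. Applied to $S-I_n$, this shows that $\pi_n(s)=E(I_n\mid S=s)$ is nondecreasing. Applied to $S-I_n-I_m$, it shows that $\mathrm{Cov}(I_n,I_m\mid S)\le0$ for $n\ne m$. The conditional covariance matrix has row sums zero, whence
$$\mathrm{Var}\Big(\sum c_n(S)I_n\Bigm|S\Big)\le2\sum c_n(S)^2\,\mathrm{Var}(I_n\mid S)\le\tfrac12\sum c_n(S)^2 .$$

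Put $d_n(s)=\pi_n(s+1)-\pi_n(s)\ge0$ for $s<N$, and $d_n(N)=0$. Then $\sum_nd_n\le1$, and
$$\mathrm{Var}\,\pi_n(S)=\mathrm{Cov}(I_n,\pi_n(S))=p_n(1-p_n)\,Ed_n(S-I_n)\le Ed_n(S).$$
Hence $\sum E(\pi_n(S)-p_n)^2\le1$. Write $I_n-p_n=(I_n-\pi_n(S))+(\pi_n(S)-p_n)$ and apply the Cauchy–Schwarz inequality to each part. □

**LEMMA 4.** *Let $Y_1,\dots,Y_N$ be independent, with densities $g_n$ on $[0,1]$ and medians $m_n$. Put $S(y)=\#\{n:Y_n\le y\}$ and $e_n(y)=1_{\{y\le m_n\}}$.*

(i) *For bounded measurable functions $A_n(y,r)$,*
$$E\Big|\sum_nA_n(Y_n,S(Y_n))-\sum_n\int A_n\big(y,S(y)+e_n(y)\big)g_n(y)\,dy\Big|$$
$$\le2\Big(\sum_nEA_n(Y_n,S(Y_n))^2\Big)^{1/2}+4\Big(\sum_nE\int A_n\big(y,S(y)+e_n(y)\big)^2g_n(y)^2\,dy\Big)^{1/2}.$$

(ii) *Let the $Y_n$ be uniform. Let $K=K_N(y,r)$ be random functions, independent of the $Y_n$, such that $E\sup_r|K(y,r)|\le2$ for almost all $y$ and*
$$\Theta_N=E\int\{K(y,S(y))^2+K(y,S(y)+1)^2\}\,dy\to0.$$
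*Then $N^{1/2}\int\{K(y,S(y)+1)-K(y,S(y))\}\,dy\to0$ in probability.*

PROOF. (i) Let $G_n$ be the df of $Y_n$. For $y\le m_n$ we let $y$ increase. The point $Y_n$ then has intensity $1_{\{Y_n\ge y\}}g_n/(1-G_n)$, and $A_n(y,S(y-)+1)$ is predictable. For $y>m_n$ we let $y$ decrease. The intensity is then $1_{\{Y_n\le y\}}g_n/G_n$, and $A_n(y,S(y))$ is predictable.

Hence $\sum A_n(Y_n,S(Y_n))$ equals $M+M'$ plus
$$\int\sum_nA_n\big(y,S(y)+e_n(y)\big)g_n(y)\Big\{1+\vartheta_n(y)\big(1_{\{Y_n\le y\}}-G_n(y)\big)\Big\}dy .$$
Here $\vartheta_n$ is $-1/(1-G_n)$ below the median and $1/G_n$ above it, so that $|\vartheta_n|\le2$. The variables $M$ and $M'$ are terminal values of martingales, and $EM^2+EM'^2=\sum EA_n(Y_n,S(Y_n))^2$. Apply lemma 3 for each $y$, and then the Cauchy–Schwarz inequality in $y$.

(ii) Compensate $\sum K(Y_n,S(Y_n))$ once forwards and once backwards over the whole interval. The total intensities are $(N-S(y))/(1-y)$ and $S(y)/y$. With $\alpha(y)=N^{-1/2}(S(y)-Ny)$, subtraction shows that the quantity in question equals
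$$N^{-1/2}(M'-M)+\int\alpha(y)\Big\{\frac{K(y,S(y)+1)}{1-y}+\frac{K(y,S(y))}{y}\Big\}dy .$$
Deleting $Y_n$ changes $S$ by $0$ or $1$, so $EM^2=EM'^2\le N\Theta_N$. The integral over $[\eta,1-\eta]$ tends to zero in $L^1$, by the Cauchy–Schwarz inequality. The rest has $L^1$-norm at most $C\eta^{1/2}$, because $E|\alpha(y)|\le(y(1-y))^{1/2}$. □

**LEMMA 5.** *Assume* (A) *and* (C). *Let $z(x)=z_N(x)$ be a measurable family of random vectors with $E|z(x)|^2\le C$, having densities bounded by $C\prod_j(x_j(1-x_j))^{-1/2}$. Then*
$$\max_nE\int\big|J_n(x+N^{-1/2}z(x))-J_n(x)\big|f_n(x)\,dx\to0 .$$

PROOF. Since $f_n=\kappa_{jn}\int\kappa_{jn}\,dx_j$, the $f_n$ are uniformly integrable. We may therefore replace them by $1$. At an arbitrarily small cost we may also restrict to $x\in[\eta,1-\eta]^k$ and $|z(x)|\le K$. What remains is at most
$$C(\eta,K)\sup_{|h|\le KN^{-1/2}}\|J_n(\cdot+h)-J_n\|_1 .$$
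This tends to zero uniformly on a relatively compact subset of $L^1$. □

The hypothesis of lemma 5 holds if the components $z_j(t)$ are independent and each is of one of the following kinds:

- a Brownian bridge;
- a uniform variable on a fixed interval;
- a uniform empirical process plus $N^{-1/2}(e-\xi_j)$, where $e$ is a fixed integer and $\xi_j$ is an independent uniform $(0,1)$ variable.

In the next lemma the exponents may be almost as large as $N^{1/2}$, and the integrands have no regularity. The point of the proof is that an imaginary potential contributes nothing to the $L^2$ energy.

**LEMMA 6.** *Let $v=v_N(t,z)$ be real, measurable and uniformly bounded on $[0,1]\times\mathbb R$. Suppose that $\int_0^1\int_{-K}^K|v|\,dz\,dt\to0$ for every $K$. If $\alpha$ is a uniform empirical process and $B^0$ is a single Brownian bridge, then*
$$E\exp\Big\{iN^{1/2}\int_0^1\!\!\int_0^1v\big(t,\alpha(t)-N^{-1/2}\xi\big)\,d\xi\,dt\Big\}-E\exp\Big\{iN^{1/2}\int_0^1v(t,B^0(t))\,dt\Big\}\to0 .$$

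PROOF. Put $V(\tau,y)=N^{-1/2}v\big(\tau/N,N^{-1/2}(y-\tau)\big)$. For any function $u$ of $y$, write $\bar u(r)=\int_{r-1}^ru(y)\,dy$, $r\in\mathbb Z$. Let $\nu$ be a unit Poisson process, and let $W$ be a Brownian motion with unit drift.

The first expectation is that of $\exp\{i\int_0^N\bar V(\tau,\nu_\tau)d\tau\}$ given $\nu_N=N$. The second is that of $\exp\{i\int_0^NV(\tau,W_\tau)d\tau\}$ given $W_N=N$. Since $|V|\le CN^{-1/2}$, we may set $V=0$ for $\tau\notin[\tau_0,N-\tau_0]$, where $\tau_0=N^{2/5}$.

For $\tau_0\le\tau\le N/2$ define
$$p_\tau(r)=E\big[e^{i\int_0^\tau\bar V(s,\nu_s)ds};\ \nu_\tau=r\big],\qquad u_\tau(y)\,dy=E\big[e^{i\int_0^\tau V(s,W_s)ds};\ W_\tau\in dy\big].$$
Define $p^*$ and $u^*$ in the same way from the potential $V(N-\tau,N-1-y)$, with $W$ started at $-1$. Reversing time on $[N/2,N]$ shows that the two expectations are
$$\frac{\sum_rp(r)\,p^*(N-r)}{P(\nu_N=N)}\qquad\text{and}\qquad(2\pi N)^{1/2}\int u(y)\,u^*(N-1-y)\,dy,$$
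evaluated at $\tau=N/2$.

The functions $|p_\tau|$ and $|u_\tau|$ are dominated by the Poisson and normal densities. Hence they are $O(\tau^{-1/2})$, with norms $O(\tau^{-1/4})$. Further, $P(\nu_N=N)\sim(2\pi N)^{-1/2}$, and $u$ differs from its cell averages by at most $\|u'\|$ in $L^2$. It therefore suffices to prove
$$\|p-\bar u\|+\|u'\|=o(N^{-1/4})\qquad\text{at }\tau=N/2.\tag{2.3}$$
The argument applies without change to $p^*$ and $u^*$.

By the Feynman–Kac formula,
$$\partial_\tau p(r)=p(r-1)-p(r)+i\bar V(r)p(r),\qquad\partial_\tau u=\tfrac12u''-u'+iVu .$$
The second equation holds at first in Duhamel's form. Since $Vu$ is square integrable and $u_{\tau_0}$ is a normal density, Fourier transformation shows that $u''$ and $\partial_\tau u$ are square integrable in $(\tau,y)$. Taking inner products with $u$ and with $u''$, we obtain
$$\partial_\tau\|u\|^2=-\|u'\|^2,\qquad\partial_\tau\|u'\|^2\le-\tfrac12\|u''\|^2+2\|Vu\|^2 .\tag{2.4}$$

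With $\chi$ standard normal, the assumptions on $v$ give
$$\int_{\tau_0}^{N/2}\|Vu\|^2d\tau\le CN^{-1/2}\int_0^{1/2}t^{-1/2}\,Ev(t,t^{1/2}\chi)^2\,dt=o(N^{-1/2}).$$
Also $\|u'_{\tau_0}\|^2=O(\tau_0^{-3/2})=o(N^{-1/2})$. Thus (2.4) yields
$$\|u'_{N/2}\|^2+\int_{\tau_0}^{N/2}\|u''\|^2d\tau=o(N^{-1/2}),\qquad\int_s^{N/2}\|u'\|^2d\tau\le Cs^{-1/2}\quad(s\ge\tau_0).\tag{2.5}$$

It remains to estimate $d=p-\bar u$. Integrating the equation for $u$ over $[r-1,r]$ gives
$$\partial_\tau d(r)=d(r-1)-d(r)+i\bar V(r)d(r)-\{c(r)-c(r-1)\}-ie(r),$$
where
$$c(r)=\bar u(r)-u(r)+\tfrac12u'(r)=\tfrac12\int_{r-1}^r(y-r+1)^2u''(y)\,dy,$$
$$e(r)=\int_{r-1}^rV(\tau,y)\{u(y)-\bar u(r)\}\,dy .$$
Take the real part of the inner product with $d$. The term containing $\bar V$ vanishes. With $\nabla d(r)=d(r)-d(r-1)$ we get
$$\partial_\tau\|d\|^2\le-\|\nabla d\|^2+2\|\nabla d\|\|c\|+2|\langle d,e\rangle|\le\|u''\|^2+2|\langle d,e\rangle| .\tag{2.6}$$

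At time $\tau_0$, the sequence $d$ is the difference of Poisson and normal cell probabilities. On $[-\pi,\pi]$ its Fourier series is bounded by
$$C(\tau_0|\theta|^3+|\theta|)e^{-\tau_0\theta^2/C}+Ce^{-\tau_0/C}.$$
By Parseval's identity, $\|d_{\tau_0}\|^2=O(\tau_0^{-3/2})=o(N^{-1/2})$.

To bound the last term of (2.6), note that
$$|e(r)|^2\le\int_{r-1}^rV^2\,dy\,\int_{r-1}^r|u'|^2\,dy.$$
Fix $\eta\in(0,\frac12)$. Applying (2.5) on dyadic time intervals, we find
$$\int_{\tau_0}^{\eta N}\|e\|\,d\tau\le CN^{-1/2}\int_{\tau_0}^{\eta N}\|u'\|\,d\tau\le C\eta^{1/4}N^{-1/4}.$$
On the remaining interval, again by (2.5),
$$\int_{\eta N}^{N/2}|\langle d,e\rangle|\,d\tau\le C(\eta N)^{-1/4}\Big(\int_{\eta N}^{N/2}\sum_r|d(r)|^2\int_{r-1}^rV^2\,dy\,d\tau\Big)^{1/2}.\tag{2.7}$$

Here $|d(r)|$ is at most the sum of a Poisson probability and a normal cell probability. The terms in the bracket with $|r-\tau|\le KN^{1/2}$ therefore contribute $o(N^{-1/2})$, by the assumption on $v$. By Chebyshev's inequality the others contribute at most $C(\eta N)^{-1/2}K^{-2}$. Since $K$ is arbitrary, (2.7) is $o(N^{-1/2})$.

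For $m=\sup_\tau\|d_\tau\|$, integration of (2.6) now gives
$$m^2\le o(N^{-1/2})+C\eta^{1/4}N^{-1/4}m .$$
Hence $\limsup N^{1/4}m\le C\eta^{1/4}$. Letting $\eta\to0$ proves (2.3). □

## 3. PROOFS OF THE THEOREMS

PROOF OF THEOREM 1. Put $b_n(x,r)=a_n(r)-J_n(x)$ and
$$\omega_N=N^{-1}\sum_n\int\max_{e\in\{-3,\dots,3\}^k}|b_n(x,S(x)+e)|\,f_n(x)\,dx\le2 .$$
By lemma 5, $E_Q\omega_N\to0$. By lemma 2(i), $E\omega_N\to0$ under each $P_j$ as well.

Let $F_n(\cdot\mid x_1,\dots,x_j)$ be the conditional law of the whole vector $X_n$ given its first $j$ coordinates. Define
$$D_j=\sum_n\int b_n(x,S(x))\,F_n(dx\mid X_{1n},\dots,X_{jn}),\qquad0\le j\le k,$$
where the function $S$ is held fixed in the integration. The theorem asserts that $D_k-D_0=o_P(N^{1/2})$. It is therefore enough to consider $D_j-D_{j-1}$.

Let $g_n$ now be the conditional density of $X_{jn}$ given the preceding coordinates. Let $S^{[r]}(x)$ be $S(x)$ with its $j$th entry replaced by $r$, and put
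$$A_n(y,r)=\int b_n(x,S^{[r]}(x))\,F_n(dx\mid X_{1n},\dots,X_{j-1,n},y).$$
Then $|A_n|\le2$, and $A_n$ is determined by $X_{\le j-1}$ and $O_{j+1},\dots,O_k$. Moreover,
$$D_j=\sum_nA_n(X_{jn},S_j(X_{jn})),\qquad D_{j-1}=\sum_n\int A_n(y,S_j(y))g_n(y)\,dy .$$

We claim that, for $e\in\{0,1\}$,
$$\frac1N\sum_nE|A_n(X_{jn},S_j(X_{jn}))|\le E\omega_N,\qquad\frac1N\sum_nE\int|A_n(y,S_j(y)+e)|\,g_n(y)\,dy\le E\omega_N .\tag{3.1}$$
The first inequality is asserted under $P_j$, the second under both $P_j$ and $P_{j-1}$.

To see this, form $X'$ from $X_n$ by redrawing from their conditional law the coordinates that are integrated out. Let $S'$ be $S$ without the contributions of $X_n$. Then $X'$ has density $f_n$ and is independent of $S'$, while the entries of $S$ and $S'$ differ by at most one. The $n$th term of either sum is thus at most
$$E\int\max_{e'\in\{-2,\dots,2\}^k}|b_n(x,S'(x)+e')|\,f_n(x)\,dx .$$
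Replacing $S'$ by $S$ again proves (3.1).

Next, $g_n$ is a conditional expectation of the conditional density given all other coordinates. We use $g^21_{\{g>2M\}}\le4(g-M)_+^2$ and Jensen's inequality to get
$$E\int g_n^21_{\{g_n>2M\}}\,dy\le4\int_{\{f_n>Mf_n^{(j)}\}}\kappa_{jn}^2\,dx .$$
The set on the right has measure at most $1/M$. By (A) the bound tends to zero uniformly as $M\to\infty$. Together with (3.1) this gives, under both $P_j$ and $P_{j-1}$,
$$N^{-1}\sum_nE\int A_n(y,S_j(y)+e)^2g_n(y)^2\,dy\to0,\qquad e\in\{0,1\}.\tag{3.2}$$

Let $e_n$ be defined from $g_n$ as in lemma 4, and put
$$D_j'=\sum_n\int A_n\big(y,S_j(y)+e_n(y)\big)g_n(y)\,dy.$$
Under $P_j$, apply lemma 4(i) conditionally on $X_{\le j-1},O_{j+1},\dots,O_k$. By (3.1) and (3.2), $D_j-D_j'=o_P(N^{1/2})$.

Under $P_{j-1}$, apply lemma 4(ii) to
$$K(y,r)=N^{-1}\sum_nA_n(y,r)\,e_n(y)\,g_n(y).$$
Its hypotheses follow from $N^{-1}\sum Eg_n=1$, from $K^2\le N^{-1}\sum A_n^2g_n^2$, and from (3.2). Hence $D_j'-D_{j-1}=o_P(N^{1/2})$.

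The first difference is a function of $(X_{\le j},O_{j+1},\dots,O_k)$, and the second is a function of $(X_{\le j-1},O_j,\dots,O_k)$. By lemma 2(i), both are $o_P(N^{1/2})$ under the true law. □

PROOF OF THEOREM 2. Let $\lambda=\lambda_N$ be a bounded sequence, and let $D_0$ be the second sum in (1.1). We first show that, for $H\in\mathcal H$,
$$E_Q\big[H(\alpha)e^{i\lambda N^{-1/2}D_0}\big]-E\big[H(B^0)e^{i\lambda\Delta_N(B^0)}\big]\to0 .\tag{3.3}$$
We may take $H$ of the form (2.1). By the definition of the scores,
$$N^{-1/2}D_0=\int_{[0,1]^k}\Delta_N(\alpha-N^{-1/2}\xi)\,d\xi .$$
Under $Q$ the $\alpha_j$ are independent. We replace the processes $\alpha_j-N^{-1/2}\xi_j$ by independent bridges $B_j^0$, one at a time.

At the $j$th step, condition on the other empirical processes and bridges. Let $z(x)$ have these processes as its components, each empirical one shifted by $-N^{-1/2}\xi_l$, and let its $j$th component be a real number $z$. Put
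$$v(t,z)=\frac\lambda N\sum_n\iint\{J_n(x+N^{-1/2}z(x))-J_n(x)\}f_n(x)\prod_{l\ne j}dx_l\,d\xi_l\,\Big|_{x_j=t}+\theta_j(t)\,[N^{-1/2}z],$$
where $[\,\cdot\,]$ denotes truncation to $[-2,2]$. Up to a common factor of modulus one and errors $o(1)$, the two conditional expectations to be compared are those of lemma 6.

The function $v$ is uniformly bounded, because the averaged $j$th marginal density is $1$. Lemma 5, with $z$ uniform on $[-K,K]$, gives $E\int_0^1\int_{-K}^K|v|\,dz\,dt\to0$ for every $K$. Since lemma 6 applies to every deterministic sequence of this kind, the conditional difference tends to zero in probability. Bounded convergence proves (3.3).

Now let $Z_N'$ be as in lemma 2(ii), and suppose that $(Z'_N,\alpha)$ converges to $(Z',B)$ in finite-dimensional distributions. Choose $H$ and a subsequence as in that lemma. For every measurable $\Phi$ with $|\Phi|\le1$,
$$\big|E\big[e^{iZ_N'}\Phi(\alpha)\big]-E_Q\big[H(\alpha)\Phi(\alpha)\big]\big|\le\varepsilon .\tag{3.4}$$
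If $\Phi$ is a continuous function of finitely many values, we may pass to the limit and obtain
$$\big|E\big[e^{iZ'}\Phi(B)\big]-E\big[H(B^0)\Phi(B^0)\big]\big|\le\varepsilon .\tag{3.5}$$
By approximation in $L^1$ of the sum of the two laws, (3.5) extends to all Borel $\Phi$ with $|\Phi|\le1$. In particular it holds for $\Phi=e^{i\lambda\Delta_N}$.

Combine theorem 1 with (3.4), (3.3) and (3.5). Since $\varepsilon$ and the initial subsequence are arbitrary, we obtain
$$E\exp\Big\{iZ_N'+i\lambda N^{-1/2}\Big(T_N-\sum_nJ_n(X_n)\Big)\Big\}-E\exp\{iZ'+i\lambda\Delta_N(B)\}\to0 .\tag{3.6}$$
For uniformity on $[-K,K]$ it suffices to treat convergent sequences $\lambda_N$. The theorem then follows from (3.6) with $\psi_n=\lambda_NJ_n$. □

PROOF OF THE COROLLARY. Part (a) follows from theorem 2 and Lévy's continuity theorem.

For (b), apply (3.6) with $\lambda$ fixed and $Z_N'=-\lambda\sum_j\int w_j\,d\alpha_j$. This is permitted for step functions $w_j$. It extends to $w_j\in L^2$, because the variances of $\int w\,d\alpha_j$ and $\int w\,dB_j$ are at most $\|w\|^2$. Thus (1.2) is equivalent to
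$$\Delta_N(B)-c_N-\sum_j\int w_j\,dB_j\to0\quad\text{in probability}.$$

By (3.5) with $Z'=0$, the law of $B$ is absolutely continuous with respect to that of $B^0$. Two Gaussian laws are either equivalent or singular (the Feldman–Hájek theorem), so these two are equivalent. The integrals can be defined under both laws by one almost surely convergent sequence of step approximations. We may therefore replace $B$ by $B^0$. □

We next verify the conditions in the cases listed in section 1.

**LEMMA 7.** *Conditions* (A) *and* (B) *hold in each of the following cases.*

(i) *All $f_n$ equal one a.e. positive density $f$, and $\kappa_j\in L^2$ for every $j$.*

(ii) *The $f_n$ are relatively compact in $L^2$ and bounded below by a positive constant.*

(iii) *We have $k=1$, and the original observations form two samples from fixed df's that are not mutually singular. The sample fractions $\theta$ and $1-\theta$ are bounded away from zero.*

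PROOF. (i) The operator $\varphi\mapsto E(\varphi(X_{jn})\mid X_{ln},\,l\ne j)$ is Hilbert–Schmidt, so it attains its norm on the mean-zero functions. If that norm were $1$, a nonconstant function of $X_{jn}$ would be a function of the other coordinates. This is impossible when $f>0$ a.e.

(ii) Suppose $f_n\ge\delta$. On such densities the map $f\mapsto\kappa_j$ is continuous in $L^2$, which gives (A). For mean-zero $\varphi$ and any function $h$ of the other coordinates, $\int(\varphi(x_j)-h)^2f_n\ge\delta\int\varphi^2$. This gives (B).

(iii) Let $p$ and $q$ be the transformed densities for $\theta=\frac12$, so that $p+q=2$. Let $G$ be the df with density $\theta p+(1-\theta)q$. For general $\theta$ the transformed densities are
$$f=(p/G')\circ G^{-1},\qquad g=(q/G')\circ G^{-1}.$$
The maps $G$ are uniformly bi-Lipschitz, so $f$ and $g$ depend continuously on $\theta$ in $L^2$. This gives (A). For mean-zero $\varphi$,
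$$\theta\Big(\int\varphi f\Big)^2+(1-\theta)\Big(\int\varphi g\Big)^2=\theta(1-\theta)\Big(\int\varphi(f-g)\Big)^2\le\Big(1-\int fg\Big)\int\varphi^2 .$$
Since $\int fg\ge\int\min(f,g)=\int\min(p,q)>0$, condition (B) follows. □

We conclude by evaluating the Gaussian functional in a class of cases with irregular scores and densities.

**EXAMPLE.** Assume (A)–(D). Suppose that for $x$ and $y$ in the unit cube, and for all $N$ considered,
$$N^{-1}\sum_nJ_n(y)f_n(x)=\sum_{p,q\in\mathbb Z^k}c_{pq}\,e^{2\pi i(p\cdot y+q\cdot x)},$$
where
$$\sum_{p,q}|c_{pq}|<\infty,\qquad\sum_{p+q\ne0}|c_{pq}|\max_j\frac{|p_j|}{1+|p_j+q_j|}<\infty .$$
Let $\rho(h)=\sum_pc_{p,-p}e^{2\pi ip\cdot h}$ be the cross-correlation of scores and densities, and put $\varepsilon=N^{-1/2}$. Then, for certain $w_j\in L^2$,
$$\Delta_N(B)=\varepsilon^{-1}\int\{\rho(\varepsilon B(x))-\rho(0)\}\,dx+\sum_j\int w_j\,dB_j+o_P(1).\tag{3.7}$$

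By the equivalence of the two laws it suffices to prove (3.7) for $B^0$. The set of $x$ for which $x+\varepsilon B^0(x)$ leaves the cube has expected measure $O(N^{-1}\log N)$, so the series may be used everywhere. Each of its terms integrates to $c_{pq}$ times a product of factors
$$I_j(\varepsilon)=\int_0^1e^{2\pi i(m_jt+p_j\varepsilon B_j^0(t))}\,dt,\qquad m_j=p_j+q_j .$$
For $m_j\ne0$, Itô's formula gives
$$I_j(\varepsilon)=-\frac{\varepsilon p_j}{m_j+i\pi\varepsilon^2p_j^2}\int_0^1e^{2\pi i(m_jt+p_j\varepsilon B^0_j(t))}\,dB^0_j(t).$$
Thus $E|I_j(\varepsilon)-I_j(0)|\le C\varepsilon|p_j|/(1+|m_j|)$, and for $m_j=0$ this bound is obvious. Also $|I_j|\le1$, and each product has a derivative at $\varepsilon=0$ which is linear in $B^0$. Dominated convergence over the terms with $p+q\ne0$ proves (3.7).

For instance, let $k=1$. Take two samples of equal size, with densities $1\pm g$ and with $J_n=\pm J$, where
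$$J(t)=\sum_{l\ge1}\beta_l\cos(2\pi2^lt),\qquad g(t)=\sum_{l\ge1}\beta_l'\cos(2\pi2^lt),\qquad\sum|\beta_l|<1,\quad\sum|\beta_l'|<1 .$$
All the assumptions hold, and $\rho(h)=\frac12\sum\beta_l\beta_l'\cos(2\pi2^lh)$.

If $2^l\beta_l\beta_l'\to0$, then $\rho(h)-\rho(0)=o(|h|)$, and (1.2) holds with $c_N=0$. This includes the case where $\beta_l=l^{-2}/2$ for even $l$, $\beta'_l=l^{-2}/2$ for odd $l$, and all other coefficients vanish. In that case neither $J$ nor $g$ is Hölder continuous of any order, or of bounded variation.

If instead $\beta_l\beta'_l=c\,2^{-\gamma l}$, with $c>0$ and $0<\gamma<1$, then part (a) of the corollary shows that, along $N=4^m$,
$$\frac{T_N-\mu_N}{N^{1-\gamma/2}}\ \longrightarrow\ \frac c2\sum_{l\in\mathbb Z}2^{-\gamma l}\int_0^1\big\{\cos\big(2\pi2^lB(t)\big)-1\big\}\,dt$$
in law. This limit is negative with probability one and has $0$ in its support. It is therefore neither degenerate nor normal.
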